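\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\phat}{\hat p}
\newcommand{\ptil}{\tilde p}
\newcommand{\uhat}{\hat u}
\newcommand{\ubar}{\bar u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Minimax rates and bias correction of Bayesian logspline density estimators for communication-free parallel computing with many subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

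\begin{document}
\maketitle

\begin{abstract}
A posterior density is to be recovered from $n$ draws of each of $M$ subset posteriors. Kotsiopoulos, Miroshnikov and Conlon bounded the mean integrated squared error of a product of logspline estimators for a scalar parameter and fixed $M$. We determine the minimax error jointly in $M$, $n$ and the width of the full posterior, up to constants independent of all three. The result holds in every dimension $d$, for subset log-densities in a H\"older ball of any order $s\ge1$. For posteriors of the usual width $M^{-1/2}$ and $s\ge2$, the relative error can tend to zero if and only if $n/M^{(d+2)/(2s-2)}\to\infty$. Thus a machine may need far fewer draws than there are machines. The rate is attained by a jackknife-corrected logspline estimator and by an interpolated version of it. For $d=1$ and $s\ge3$ we show that the uncorrected product needs polynomially more draws.
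\end{abstract}

\noindent{\bf Keywords:} logspline density estimation, parallel algorithms, minimax rates, jackknife.

\smallskip
\noindent{\bf Mathematics Subject Classification:} 62G07, 62G20, 62C20, 68W10.

\section{Introduction}

When a dataset is held at $M$ separate sites, each site can sample its own posterior without contacting the others. If the subsets are conditionally independent and each site uses the $M$-th root of the prior, the full posterior is
\[
p=\frac{p^*}{\lambda},\qquad p^*=\prod_{m=1}^M p_m,\qquad \lambda=\int p^*,
\]
where $p_m$ is the $m$-th subset posterior. One must then estimate $p$ from $n$ draws of each $p_m$. Whether the approach scales depends on how fast $n$ has to grow with $M$.

Neiswanger, Wang and Xing \cite{NWX} multiply kernel estimators and bound the error of the unnormalized product. Miroshnikov and Savelev \cite{MS} expand the error of the normalized product for fixed $M$. Wang, Guo, Heller and Dunson \cite{WGHD} use partition trees. Their $L^1$ bounds multiply the subset error by a factor containing $(2D)^{M-1}$, or by $(4C_0D)^{\log_2M+1}$ for pairwise merging. Here $D$ bounds all normalized partial products and $C_0$ bounds ratios of normalizing constants. Recently Carlotti, Liu and Yao \cite{CLY} estimated expectations under $p$ by regression, with rates as $n\to\infty$ for given factors. Fusion methods \cite{DPR} also evaluate the subset densities, so they use more information than the draws.

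The closest work is that of Kotsiopoulos, Miroshnikov and Conlon \cite{KMC}, which builds on Stone's logspline theory \cite{Stone89,Stone90}. They study
\[
\MISE(p,\phat)=\EE\int(\phat-p)^2
\]
for a normalized product $\phat$ of logspline estimators on an interval. For positive densities with $s$ derivatives, and conditionally on the existence of the fits, they obtain $O(M^2n^{-2\beta})$ with $\beta=s/(2s+1)$. They write this as $O(M^{2-2\beta}\|\mathbf N\|^{-2\beta})$, where $\mathbf N$ is the vector of sample sizes. The implied constants depend on $M$ and on $p_1,\dots,p_M$, so this is a theorem about fixed $M$. No lower bound is given.

We work on $[0,1]^d$ and assume that the $\log p_m$ lie in a fixed $C^s$ ball. Our results are as follows; no constant in them depends on $M$ or $n$.

\begin{itemize}
\item For posteriors of width $w\in[M^{-1/2},1]$ and all $M,n\ge1$, the minimax MISE has order
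\[
w^{-d}\min\Big\{1,\ M^2(Mn)^{-\frac{2s}{2s+d}},\ M^2w^2(Mn)^{-\frac{2s-2}{2s+d}}\Big\};
\]
see Theorem \ref{thm:minimax}. The factor $w^{-d}$ is the order of $\|p\|_2^2$. The last term describes a regime in which the posterior is narrower than a knot interval and normalization cancels most of the error. We also find the minimax MISE without any width condition, and the local minimax Hellinger risk.

\item The upper bounds follow from an unconditional pointwise inequality for a bias-corrected logspline estimator; see Theorem \ref{thm:norm}. The number of knots is set by the total number of draws $Mn$.

\item The correction matters. Let $d=1$, $s\ge3$, $w=M^{-1/2}$ and $n\approx M^\gamma$. The critical exponent for consistency is $\gamma=3/(2s-2)$ for the corrected estimator. For the estimator of \cite{KMC} with uniform knots it is $\gamma=(s+1)/(2s-2)$, even with the best number of knots allowed there; see Theorem \ref{thm:plain}.

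\item The MISE bounds persist when the estimator is interpolated and normalized numerically; see Theorem \ref{thm:interp}.
\end{itemize}

Several of the tools are known. Cancelling bias by combining estimators with different sample sizes is the generalized jackknife \cite{SGO}, which we use in the form studied in \cite{JH,Kol}. Bias correction and undersmoothing of local estimators appear in distributed estimation in \cite{ZDW13,ZDW15}. Uniform bounds for logspline approximation go back to \cite{Stone89}, and the lower bounds use the van Trees inequality \cite{GL}. What we add is a sharp analysis of the increments of $\log\phat^*-\log p^*$. These increments are all that survives normalization.

Section \ref{sec:prelim} treats a single logspline fit, and Section \ref{sec:par} defines the parallel estimators. The results are stated in Section \ref{sec:main}, proved in Section \ref{sec:proofs} and illustrated in Section \ref{sec:ex}. The Appendix contains the notation and the facts on B-splines.

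\section{Preliminaries}\label{sec:prelim}

Let $\Theta=[0,1]^d$. Fix $s\ge1$, $L>0$ and an integer $k\ge\max(s,2)$. Let $\cH$ be the set of probability densities $f$ on $\Theta$ with $\|\log f\|_{C^s}\le L$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,s,k,L$ and on the parameters $K,l$ introduced later.

\subsection{The logspline estimator}

For $h=1/J$ with $J\in\mathbb N$, let $S_h$ be the space of tensor-product splines of order $k$ with simple interior knots at the multiples of $h$. Let $(B_j)$ be its B-spline basis. Given independent draws $\theta_1,\theta_2,\dots$ from $f\in\cH$, consider
\begin{equation}\label{lik}
u\longmapsto \frac1\nu\sum_{i=1}^\nu u(\theta_i)-\int_\Theta e^u,\qquad u\in S_h .
\end{equation}
This function is strictly concave, and $u$ maximizes it if and only if
\begin{equation}\label{score}
\int B_je^u=\frac1\nu\sum_{i=1}^\nu B_j(\theta_i)\quad\text{for all }j.
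\end{equation}
Summing over $j$ gives $\int e^u=1$, so $e^u$ is the usual maximum likelihood logspline density. This form of the likelihood is due to Silverman \cite{Sil}.

\begin{definition}\label{def:fit}
The fit $\uhat^{(\nu)}$ is the maximizer of \eqref{lik} if that exists and has sup-norm at most $L+1$. Otherwise $\uhat^{(\nu)}=0$.
\end{definition}

\subsection{Distance from the spline space}

Put
\[
\rho_h(x,y)=\min\{1,|x-y|/h\},\qquad \|g\|_h=\|g\|_\infty+h\Lip(g).
\]
Then $|g(x)-g(y)|\le2\|g\|_h\,\rho_h(x,y)$. For a positive weight $\omega$ define
\[
G=\Big(h^{-d}\!\int B_iB_j\omega\Big)_{i,j},\qquad Tz=\sum_j(G^{-1}z)_jB_j,\qquad \Pi g=T\Big(h^{-d}\!\int B_jg\,\omega\Big)_j .
\]
Thus $\Pi$ is the orthogonal projection onto $S_h$ in $L^2(\omega)$. The next lemma is standard and is derived in the Appendix.

\begin{lemma}\label{lem:spl}
\begin{itemize}
\item[(a)] $\|v\|_h\le C\|v\|_\infty$ for $v\in S_h$.
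\item[(b)] If $\|g\|_{C^s}\le L$, there is $v\in S_h$ with $\|g-v\|_h\le Ch^s$.
\item[(c)] There is a constant $\Gamma\ge1$ such that, whenever $\|\log\omega\|_\infty\le L+1$, the operators $G^{-1}$, $T$ and $\Pi$ have norm at most $\Gamma$ for the sup-norms, over $\R$ or $\mathbb C$.
\end{itemize}
\end{lemma}

The likelihood equations can therefore be solved analytically on a ball whose radius does not shrink with $h$.

\begin{lemma}\label{lem:inv}
Let $u\in S_h$, $\|u\|_\infty\le L+1$, $\omega=e^u$ and $r_0=1/(8\Gamma^2)$. For each complex vector $z$ with $|z|_\infty\le r_0$ there is a complex spline $\Phi(z)$, real when $z$ is real, such that
\[
h^{-d}\int B_j\big(e^{u+\Phi(z)}-e^u\big)=z_j\ \text{ for all }j,\qquad \|\Phi(z)\|_\infty\le2\Gamma|z|_\infty\le\tfrac14 .
\]
For $|z|_\infty<r_0$ we have $\Phi(z)=\sum_{i\ge1}\Phi_i(z)$, where $\Phi_i$ is a homogeneous polynomial of degree $i$. For all $z$,
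\[
\|\Phi_i(z)\|_\infty\le(|z|_\infty/r_0)^i,\qquad \Phi_1(z)=Tz,\qquad \Phi_2(z)=-\tfrac12\Pi[(Tz)^2].
\]
\end{lemma}

\begin{proof}
The equations for $v=\Phi(z)$ are equivalent to $v=Tz-\Pi(e^v-1-v)$. On the ball $\|v\|_\infty\le1/(4\Gamma)$ we have $|e^v-1|\le1/(2\Gamma)$, so the right side is $\frac12$-Lipschitz in $v$. It maps the ball into itself because $\|Tz\|_\infty\le1/(8\Gamma)$. This gives a fixed point of norm at most $2\|Tz\|_\infty$. The iterates starting from $0$ are holomorphic in $z$, real for real $z$, and uniformly convergent. Hence $\Phi$ is holomorphic, and Cauchy's estimate on complex lines through $0$ bounds $\Phi_i$. Comparing terms of degree one and two in the fixed point equation gives $\Phi_1$ and $\Phi_2$.
\end{proof}

\begin{lemma}\label{lem:bar}
There is a constant $h_0>0$ with the following property. For $h\le h_0$ and $f\in\cH$ there is a unique $\ubar\in S_h$ with $\int B_je^{\ubar}=\int B_jf$ for all $j$, and $\|\ubar-\log f\|_h\le Ch^s\le\frac12$.
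\end{lemma}

\begin{proof}
Take $v$ from Lemma \ref{lem:spl}(b) for $g=\log f$. The numbers $z_j=h^{-d}\int B_j(f-e^v)$ are bounded by $Ch^s$. For small $h$, apply Lemma \ref{lem:inv} at $u=v$, put $\ubar=v+\Phi(z)$, and use Lemma \ref{lem:spl}(a). Uniqueness follows from the strict concavity of $u\mapsto\int uf-\int e^u$.
\end{proof}

\section{Parallel logspline estimators}\label{sec:par}

Let $R=\lfloor2s\rfloor$, and decrease $h_0$ so that $h_0\le1/R$. We use three hypotheses.
\begin{itemize}
\item[\bf(H0)] We observe $n$ draws from each of $p_1,\dots,p_M$, and all $N=Mn$ draws are independent. The target is $p=p^*/\lambda$.
\item[\bf(H1)] $(p_1,\dots,p_M)$ belongs to $\cP:=\cH^M$.
\item[\bf(H2)] $h\le h_0$ and $nh^{d+1}\ge1$.
\end{itemize}
Define
\[
n_i=i\lfloor n/R\rfloor,\qquad a_i=\prod_{1\le j\le R,\ j\ne i}\frac{i}{i-j},\qquad i=1,\dots,R.
\]
The $a_i$ are the Lagrange weights for extrapolating from the nodes $1/i$ to $0$. Therefore
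\begin{equation}\label{weights}
\sum_i a_i=1,\qquad \sum_i a_in_i^{-t}=0\quad(t=1,\dots,R-1).
\end{equation}

\begin{definition}
Let $\uhat_m^{(\nu)}$ be the fit to the first $\nu$ draws from $p_m$. The \emph{plain} and the \emph{corrected} estimator use, respectively,
\[
\uhat_m=\uhat_m^{(n)}\qquad\text{and}\qquad \uhat_m=\sum_{i=1}^Ra_i\uhat_m^{(n_i)} .
\]
In both cases $\phat^*=\exp(\sum_m\uhat_m)$, $\hat\lambda=\int\phat^*$ and $\phat=\phat^*/\hat\lambda$. Their error levels are
\begin{equation}\label{eps}
\eps=Mh^s+\sqrt{\frac{M}{nh^d}}+\frac{M}{nh^d}\quad\text{(plain)},\qquad
\eps=Mh^s+\sqrt{\frac{M}{nh^d}}\quad\text{(corrected)}.
\end{equation}
\end{definition}

For $d=1$ the plain estimator is that of \cite{KMC} with uniform knots, apart from the fallback value in Definition \ref{def:fit}. For either estimator, each machine sends one vector of spline coefficients.

A product of many densities is typically concentrated. We measure this as follows.

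\begin{definition}
Fix $K\ge K_0$, where $K_0=K_0(d,s,k,L)$ is sufficiently large. For $M^{-1/2}\le w\le1$, the class $\cP_w$ consists of the elements of $\cP$ such that, for some $x_0\in\Theta$,
\begin{equation}\label{env}
p(x)\le Kw^{-d}\exp\Big(-\frac{|x-x_0|^2}{Kw^2}\Big),\qquad x\in\Theta.
\end{equation}
\end{definition}

The case $w=1$ covers bounded posteriors. The case $w=M^{-1/2}$ covers regular models, in which $p$ has an interior mode and $-\nabla^2\log p$ has eigenvalues of order $M$. Under \eqref{env}, half of the mass lies within $Cw$ of $x_0$, so $\|p\|_2^2\asymp w^{-d}$. Hence $w^d\MISE$ measures the relative error. We call an estimator \emph{consistent on $\cP_w$} if $w^d\sup_{\cP_w}\MISE\to0$.

\section{Main results}\label{sec:main}

Theorems \ref{thm:unnorm}, \ref{thm:norm} and \ref{thm:interp} apply to both estimators, each with its own $\eps$.

\subsection{Error bound for the unnormalized estimator}

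\begin{theorem}\label{thm:unnorm}
Assume (H0)--(H2).
\begin{itemize}
\item[(a)] The probability that some fit uses the fallback value is at most $CMh^{-d}e^{-cnh^d}$.
\item[(b)] $\MISE(p^*,\phat^*)\le(e^{C\eps^2}-1)\|p^*\|_2^2$ and $\EE(\hat\lambda/\lambda-1)^2\le e^{C\eps^2}-1$.
\end{itemize}
\end{theorem}

\subsection{Error bound for the normalized estimator}

The normalized estimator can be accurate even when $\eps$ is large. For a density $q$ put
\[
V_h(q)=\iint\rho_h(x,y)^2q(x)q(y)\,dx\,dy .
\]

\begin{theorem}\label{thm:norm}
Assume (H0)--(H2).
\begin{itemize}
\item[(a)] For every $x\in\Theta$,
\[
\EE\Big(\frac{\phat(x)}{p(x)}-1\Big)^2\le\Psi(x):=\int\Big(e^{C\eps^2\rho_h(x,y)^2}-1\Big)p(y)\,dy .
\]
\item[(b)] If $\eps\le3$, then $\MISE(p,\phat)\le C\eps^2\|p\|_2^2$ and $\EE\int(\phat-p)^2/p\le C\eps^2V_h(p)$.
\item[(c)] There is a constant $c_0>0$ such that, if $r:=\eps\min(1,w/h)\le c_0$, then $\MISE(p,\phat)\le Cw^{-d}r^2$ on $\cP_w$.
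\end{itemize}
\end{theorem}

\subsection{Minimax rates}

Set
\[
h_*=\frac1{\lfloor N^{1/(2s+d)}\rfloor},\qquad \eps_*=Mh_*^s,\qquad\beta=\frac{s}{2s+d},\qquad\beta'=\frac{s-1}{2s+d}.
\]
The following is the main theorem. Infima are over all estimators based on the $N$ draws; in (c) they are density-valued.

\begin{theorem}\label{thm:minimax}
Assume (H0), and let $M,n\ge1$ be arbitrary.
\begin{itemize}
\item[(a)] For $M^{-1/2}\le w\le1$,
\[
\inf_{\check p}\sup_{\cP_w}\MISE(p,\check p)\asymp w^{-d}\min\big\{1,\ M^2N^{-2\beta},\ M^2w^2N^{-2\beta'}\big\}.
\]
\item[(b)] Without a width condition,
\[
\inf_{\check p}\sup_{\cP}\MISE(p,\check p)\asymp M^d\min\big\{1,\ M^2N^{-2\beta}\big\}.
\]
\item[(c)] Suppose $\eps_*\le1$ and $h_*\le h_0$. Let $p_1^0,\dots,p_M^0$ be densities with $\|\log p_m^0\|_{C^s}\le L/2$ and normalized product $p^0$. Let $\mathcal U$ be the set of $(p_m)\in\cP$ with $\max_m\|\log(p_m/p^0_m)\|_\infty\le h_*^s$. Then
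\[
\inf_{\check p}\sup_{\mathcal U}\EE\int\big(\sqrt{\check p}-\sqrt p\big)^2\asymp M^2N^{-2\beta}\,V_{h_*}(p^0).
\]
\end{itemize}
The corrected estimator with $h=h_*$ attains (c), and attains (a) and (b) whenever the minimum is below a small constant. Otherwise the uniform density attains (a) and (b). In (b) and (c) the plain estimator with $h=h_*$ may replace the corrected one.
\end{theorem}

\begin{remark}\label{rem:thr}\rm
The estimator uses neither $w$ nor $x_0$. For $w=M^{-1/2}$, the second term in (a) tends to zero exactly when $n/M^{1+d/s}\to\infty$, and the third exactly when
\[
n/M^{(d+2)/(2s-2)}\to\infty .
\]
For $s\ge2$ the latter condition is the weaker one, so it is necessary and sufficient for consistency on $\cP_w$.
\end{remark}

\begin{remark}\rm
We have $M^2N^{-2\beta}=M^{2-2\beta}n^{-2\beta}$. When it is below one, the expression displayed in \cite{KMC}, read with the maximum norm, is thus the true order for bounded posteriors. By (b), no estimator satisfies that bound on $\cP$ with a constant independent of $M$.
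\end{remark}

\begin{theorem}\label{thm:plain}
Assume (H0). Let $d=1$, $s\ge3$, $w=M^{-1/2}$ and $n=\lceil M^\gamma\rceil$ with $\gamma>0$, and let $M\to\infty$.
\begin{itemize}
\item[(a)] If $\gamma>\frac{s+1}{2s-2}$, the plain estimator with $h=1/\lfloor n^{1/(s+1)}\rfloor$ is consistent on $\cP_w$.
\item[(b)] If $\gamma<\frac{s+1}{2s-2}$, then for every sequence $h\to0$ with $nh^2\ge1$ the plain estimator satisfies $\liminf w\sup_{\cP_w}\MISE(p,\phat)>0$.
\end{itemize}
\end{theorem}

Part (b) includes every growth rate of the number of knots permitted in \cite{KMC}. By Remark \ref{rem:thr}, the corrected estimator is consistent as soon as $\gamma>3/(2s-2)$.

\subsection{Error bound for the interpolated estimator}

As in \cite{KMC}, we avoid computing $\hat\lambda$ by interpolating. Fix an integer $l\ge\max(1,s-1)$ and divide $\Theta$ into equal cubes of side $l\Delta x$. On each cube let $\cI g$ be the tensor-product Lagrange interpolant of $g$ of degree $l$, with node spacing $\Delta x$. Put $\ptil=\cI\phat^*/\int\cI\phat^*$. The denominator is a finite weighted sum of values of $\phat^*$.

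\begin{theorem}\label{thm:interp}
Assume (H0)--(H2) and $\Delta x\le c_1h/M$, where $c_1$ is a small constant. Then $\ptil$ is always a positive probability density. The MISE bounds of Theorem \ref{thm:norm}(b),(c) hold for $\ptil$, with other constants. In particular, $\ptil$ can replace $\phat$ in Theorem \ref{thm:minimax}(a),(b).
\end{theorem}

For fixed $M$ and $d=1$, a step of order $n^{-1/(2s+1)}$ therefore suffices. The step required in \cite{KMC}, where $l\le k-3$, is smaller by the factor $n^{-\beta/(l+1)}$.

\begin{remark}\rm
As in \cite{KMC}, the draws are independent and the smoothness is known. The fallback rule also uses $L$. We do not treat Markov chain dependence, adaptation to $s$, or the growth of the constants in $d$, $s$ and $L$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of the bound for the unnormalized estimator}

Write $\sigma^2=1/(nh^d)$ and $\ell=\log(e/h)$. By (H2), $\sigma^2\le h$ and $n\ge R$, so all $n_i$ lie in $[n/(2R),n]$. Fix $f\in\cH$ and take $\ubar$ from Lemma \ref{lem:bar}. Let $T,\Pi,\Phi$ refer to the weight $e^{\ubar}$. For a sample size $\nu$ put
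\[
Z_j=h^{-d}\Big(\frac1\nu\sum_{i=1}^\nu B_j(\theta_i)-\int B_jf\Big).
\]

\begin{proposition}\label{prop:one}
Assume (H2) and $n/(2R)\le\nu\le n$. Let $\delta=\uhat^{(\nu)}-\ubar$. Then
\begin{itemize}
\item[(a)] $\|\delta(x)\|_{(4)}\le C\sigma$ and $\|\delta(x)-\delta(y)\|_{(4)}\le C\sigma\rho_h(x,y)$, where $\|X\|_{(t)}=(\EE|X|^t)^{1/t}$;
\item[(b)] $\big\|\EE\delta+\frac12\Pi\,\EE(TZ)^2\big\|_h\le C\sigma^2\sqrt{h\ell^3}$ and $\|\EE\delta\|_h\le C\sigma^2$;
\item[(c)] $\big\|\sum_ia_i\EE\uhat^{(n_i)}-\ubar\big\|_h\le Ch^s$.
\end{itemize}
\end{proposition}

\begin{proof}
Each $Z_j$ is an average of $\nu$ independent centered variables, bounded by $h^{-d}$ and with variance at most $Ch^{-d}$. Bernstein's inequality gives
\begin{equation}\label{bern}
\PP(|Z_j|>v)\le2\exp\Big(-\frac{cv^2}{\sigma^2(1+v)}\Big),\qquad v>0.
\end{equation}
There are at most $Ch^{-d}$ indices, and $\sigma^2\ell\le C$. A union bound and integration of the tails give, for each fixed $t$,
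\begin{equation}\label{mom}
\|Z_j\|_{(t)}\le C_t\sigma,\qquad \big\||Z|_\infty\big\|_{(t)}\le C_t\sigma\sqrt\ell .
\end{equation}
If $|Z|_\infty\le r_0$, then $\ubar+\Phi(Z)$ solves \eqref{score} and has sup-norm below $L+1$. In that case the fallback is not used and $\delta=\Phi(Z)$. We claim that on the whole sample space
\begin{equation}\label{taylor}
\Big\|\delta-\sum_{i=1}^t\Phi_i(Z)\Big\|_h\le C|Z|_\infty^{t+1},\qquad t=1,\dots,R.
\end{equation}
By Lemma \ref{lem:spl}(a) it suffices to bound the sup-norm. For $|Z|_\infty\le r_0/2$, sum the tail of the series in Lemma \ref{lem:inv}. For $|Z|_\infty>r_0/2$, bound each term separately, using $\|\delta\|_\infty\le2L+2$.

(a) By Lemma \ref{lem:spl}, the linear forms $z\mapsto Tz(x)$ and $z\mapsto Tz(x)-Tz(y)$ have coefficient vectors of $\ell^1$-norm at most $C$ and $C\rho_h(x,y)$. Minkowski's inequality and \eqref{mom} give (a) with $TZ$ in place of $\delta$. By \eqref{taylor} with $t=1$, the variable $\|\delta-TZ\|_h$ has $L^4$-norm at most $C\sigma^2\ell\le C\sigma$. This proves (a).

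(b) Take expectations in \eqref{taylor} with $t=2$, and use $\EE Z=0$ and $\sigma^3\ell^{3/2}\le\sigma^2\sqrt{h\ell^3}$. The second bound follows because $\EE(TZ(x))^2\le C\sigma^2$ for all $x$ and $\Pi$ is bounded.

(c) Write $Z=\nu^{-1}\sum_{b=1}^\nu Y_b$ with $Y_b$ independent, identically distributed and centered. Write $\Phi_i(z)=A_i(z,\dots,z)$ with $A_i$ multilinear. The expectation of $A_i(Y_{b_1},\dots,Y_{b_i})$ depends only on the partition $\pi$ of $\{1,\dots,i\}$ formed by equal indices. Call it $e_\pi$. It vanishes if $\pi$ has a singleton. Hence
\[
\EE\Phi_i(Z)=\nu^{-i}\sum_{\pi\text{ without singletons}}\nu(\nu-1)\cdots(\nu-|\pi|+1)\,e_\pi .
\]
Here $1\le|\pi|\le i/2$, so this is a polynomial in $1/\nu$ of degree at most $i-1$ with no constant term. Its coefficients do not depend on $\nu$. By \eqref{weights}, the weights $a_1,\dots,a_R$ cancel it for every $i\le R$. By \eqref{taylor} and \eqref{mom}, what remains has norm at most $C(h\ell)^{(R+1)/2}$. This is at most $Ch^s$ because $R+1>2s$.
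\end{proof}

Let $\Delta=\log\phat^*-\log p^*=\sum_m(\uhat_m-\log p_m)$.

\begin{lemma}\label{lem:sum}
Assume (H0)--(H2). Let either $D=\Delta(x)$ and $\rho=1$, or $D=\Delta(y)-\Delta(x)$ and $\rho=\rho_h(x,y)$. Then
\[
\Var D\le CM\sigma^2\rho^2,\qquad \EE\big(e^{|D|}-1\big)^2\le e^{C\eps^2\rho^2}-1 .
\]
\end{lemma}

\begin{proof}
Put $\tau=\eps\rho$. We have $D=\sum_m\xi_m$, with one independent term for each machine, and $|\xi_m|\le C$ by Definition \ref{def:fit}. Lemma \ref{lem:bar} and Proposition \ref{prop:one}(c) give $|\EE\xi_m|\le C\rho h^s$ for the corrected estimator. For the plain estimator, part (b) gives $|\EE\xi_m|\le C\rho(h^s+\sigma^2)$. In both cases $|\EE D|\le C\tau$.

By Proposition \ref{prop:one}(a), $\|\xi_m-\EE\xi_m\|_{(4)}\le C\sigma\rho$. This yields the variance bound and
\[
\EE(D-\EE D)^4\le3\Big(\sum_m\|\xi_m-\EE\xi_m\|_{(4)}^2\Big)^2\le C\tau^4 .
\]
As $\xi_m$ is bounded, $\EE e^{\pm4(\xi_m-\EE\xi_m)}\le1+C\Var\xi_m$. Independence gives $\EE e^{4|D|}\le2e^{C\tau+C\tau^2}\le Ce^{C\tau^2}$. Now use $e^{|D|}-1\le|D|e^{|D|}$ and the Cauchy--Schwarz inequality:
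\[
\EE(e^{|D|}-1)^2\le(\EE D^4)^{1/2}(\EE e^{4|D|})^{1/2}\le C\tau^2e^{C\tau^2}\le e^{2C\tau^2}-1.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unnorm}]
For (a), take $v=r_0$ in \eqref{bern} and sum over the indices, the sample sizes and the machines. For (b), note that $\phat^*-p^*=(e^\Delta-1)p^*$ and $\hat\lambda/\lambda-1=\int(e^\Delta-1)p$. Apply Lemma \ref{lem:sum}, together with Jensen's inequality in the second case.
\end{proof}

\subsection{Proof of the bound for the normalized estimator}

\begin{proof}[\bf Proof of Theorem \ref{thm:norm}]
Fix $x$ and put $D(y)=\Delta(y)-\Delta(x)$. Then $Q:=p(x)/\phat(x)=\int e^{D}p$. If $Q\ge1$, then $|Q^{-1}-1|\le Q-1$. If $Q<1$, then $|Q^{-1}-1|\le\int e^{-D}p-1$ by Jensen's inequality. In both cases
\[
\Big|\frac{\phat(x)}{p(x)}-1\Big|\le\int\big(e^{|D(y)|}-1\big)p(y)\,dy .
\]
Square this, use Jensen's inequality again, and apply Lemma \ref{lem:sum}. This proves (a).

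If $\eps\le3$, then $\Psi(x)\le C\eps^2\int\rho_h(x,y)^2p(y)\,dy$. Integrating against $p^2$ and against $p$ gives (b).

For (c), we have $\MISE(p,\phat)\le Kw^{-d}\int\Psi p$, so it is enough to show
\begin{equation}\label{psi}
\int\Psi p\le Cr^2 .
\end{equation}
If $w\ge h$, then $r=\eps$ and this was just proved. If $w<h$, then $\eps\rho_h(x,y)\le r|x-y|/w$. Substitute $x=x_0+wa$ and $y=x_0+wb$, and use \eqref{env} and $e^t-1\le te^t$:
\[
\int\Psi p\le K^2Cr^2\iint_{\R^{2d}}|a-b|^2\exp\big\{(2Cr^2-K^{-1})(|a|^2+|b|^2)\big\}\,da\,db .
\]
The integral is bounded once $4Cc_0^2\le1/K$.
\end{proof}

\subsection{Proof of the minimax rates}

In this subsection $h=h_*$, so that
\begin{equation}\label{hstar}
1\le Nh^{2s+d}\le2^{2s+d}.
\end{equation}
All three lower bounds come from one family of perturbations. Take $\psi\in C_c^\infty((-3,3)^d)$ equal to $1$ on $[-2,2]^d$. Put $\psi_0(u)=\psi(4u)$ and $\psi_i(u)=u_i\psi(u)$ for $1\le i\le d$. Let $(\phi_j)$ list the functions $\psi_i(x/h-\mathbf j)$ for $0\le i\le d$ and $\mathbf j\in\{0,\dots,J\}^d$. Then
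\begin{equation}\label{sep}
\sum_j(\phi_j(x)-\phi_j(y))^2\ge\rho_h(x,y)^2,\qquad x,y\in\Theta.
\end{equation}
Indeed, choose $\mathbf j$ with $|x/h-\mathbf j|_\infty\le\frac12$. If $|x-y|_\infty\le3h/2$, the translates of $\psi_1,\dots,\psi_d$ by $\mathbf j$ contribute $|x-y|^2/h^2$. Otherwise the translate of $\psi_0$ contributes $1$.

Let $g_t=\sum_jt_j\phi_j$. The supports of the $\phi_j$ have bounded overlap, so
\begin{equation}\label{gt}
\|g_t\|_h\le C|t|_\infty,\qquad\|g_t\|_{C^s}\le Ch^{-s}|t|_\infty,\qquad\|g_t\|_2^2\le Ch^d|t|^2 .
\end{equation}
Let $p^0_m$ be densities with $\|\log p_m^0\|_{C^s}\le L/2$ and normalized product $p^0$. Define the densities $p_m^t\propto p_m^0e^{g_t/M}$. Their normalized product is $p^t\propto p^0e^{g_t}$.

\begin{proposition}\label{prop:low}
Let $W\subset\Theta$ have positive volume $|W|$, and let $q^t$ be $p^t$ conditioned on $W$. For a sufficiently small constant $\eta>0$ put
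\[
\rho_W=\sup_{x,y\in W}\rho_h(x,y),\qquad\alpha=\eta\min(\eps_*,1/\rho_W).
\]
\begin{itemize}
\item[(a)] If $|t|_\infty\le\alpha$, then $(p^t_m)\in\cP$ and $\|\log(p_m^t/p_m^0)\|_\infty\le h^s$.
\item[(b)] Every estimator $\check q\ge0$ satisfies $\sup_{|t|_\infty\le\alpha}\EE_t\int_W(\sqrt{\check q}-\sqrt{q^t})^2\ge c\alpha^2V_h(q^0)$.
\item[(c)] Suppose $p^t\ge c'/|W|$ on $W$ for all $|t|_\infty\le\alpha$. Then every estimator $\check p$ satisfies
\[
\sup_{|t|_\infty\le\alpha}\MISE(p^t,\check p)\ge c\,c'^2|W|^{-1}\alpha^2V_h(q^0).
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) This follows from \eqref{gt} and $\alpha/M\le\eta h^s$. Normalization changes $\log p_m^t$ by a constant of size at most $\|g_t\|_\infty/M$.

(b) Give $t$ the prior density $\prod_j\alpha^{-1}\cos^2(\pi t_j/(2\alpha))$ on $\{|t|_\infty\le\alpha\}$. Let $\EE$ denote the joint expectation, and let $S$ be the gradient in $t$ of the logarithm of the joint density of $t$ and the draws. The prior has Fisher information $\pi^2\alpha^{-2}$ in each coordinate. By \eqref{gt} and \eqref{hstar}, the information of the draws in a direction $v$ is
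\[
nM^{-2}\sum_m\Var_{p_m^t}(g_v)\le CNM^{-2}h^d|v|^2\le C\eps_*^{-2}|v|^2 .
\]
Thus $\EE(v\cdot S)^2\le C\alpha^{-2}|v|^2$. For a smooth function $F(t)$ and a square-integrable statistic $\check F$, integration by parts in $t$ gives $\EE[(\check F-F)\,v\cdot S]=v\cdot\EE\nabla F$. With $v=\EE\nabla F$, the Cauchy--Schwarz inequality yields the van Trees bound
\begin{equation}\label{vt}
\EE(\check F-F)^2\ge c\alpha^2\sum_j(\EE\,\partial_jF)^2 .
\end{equation}
We apply it to $F=\sqrt{q^t(x)}$, for which $2\partial_jF=\sqrt{q^t}\,(\phi_j-\int\phi_jq^t)$.

By \eqref{gt}, the oscillation of $g_t$ on $W$ is at most $C\alpha\rho_W\le C\eta$. Hence $|q^t/q^0-1|\le C\eta$ on $W$. With $\bar\phi_j=\phi_j-\int\phi_jq^0$ and norms in $L^2(W)$,
\[
\big\|2\partial_jF-\sqrt{q^0}\,\bar\phi_j\big\|\le\big\|(\sqrt{q^t}-\sqrt{q^0})\bar\phi_j\big\|+\Big|\int(q^t-q^0)\bar\phi_j\Big|\le C\eta\big\|\sqrt{q^0}\,\bar\phi_j\big\| .
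\]
This holds for all $t$ in the support of the prior. For small $\eta$ it follows that $\|\EE\,\partial_jF\|^2\ge\Var_{q^0}(\phi_j)/16$. By \eqref{sep}, $\sum_j\Var_{q^0}(\phi_j)\ge V_h(q^0)/2$. Integrating \eqref{vt} over $x\in W$ proves (b).

(c) Let $\check q$ be the positive part $\check p_+$ normalized on $W$, or any density on $W$ if $\check p_+$ vanishes there. In a normed space, $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|b\|$. Therefore
\[
\int_W\big(\sqrt{\check q}-\sqrt{q^t}\big)^2\le\frac{4}{\int_Wp^t}\int_W\big(\sqrt{\check p_+}-\sqrt{p^t}\big)^2\le\frac{4|W|}{c'^2}\int_W(\check p-p^t)^2 .
\]
The first inequality is trivial if $\check p_+$ vanishes on $W$. Now apply (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:minimax}]
Put $r_*=\eps_*\min(1,w/h)$. By \eqref{hstar}, the right sides of (a) and (b) have orders $w^{-d}\min(1,r_*^2)$ and $M^d\min(1,\eps_*^2)$.

\emph{Upper bounds.} By \eqref{hstar}, $M/(nh^d)\le\eps_*^2$. So $\eps\le2\eps_*$ for the corrected estimator, and $\eps\le3\eps_*$ for the plain one when $\eps_*\le1$. Also
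\[
nh^{d+1}\ge\frac1{Mh^{2s-1}} .
\]
The right side is at least $1$ if $Mh^s\le1$ or $Mh^{2s-2}\le1$. One of these holds when $r_*\le1$, because $Mw^2\ge1$. Since $\eps_*\ge r_*\ge h^s$, hypothesis (H2) holds when $r_*$ or $\eps_*$ is below a small constant. It also holds in the setting of (c).

For small $r_*$, Theorem \ref{thm:norm}(c) now gives (a). On $\cP$ the function $\log p$ is $CM$-Lipschitz, so $\|p\|_2^2\le\|p\|_\infty\le CM^d$. For small $\eps_*$, Theorem \ref{thm:norm}(b) then gives (b). In the remaining cases use $\|1-p\|_2^2\le\|p\|_2^2$. For (c), on $\mathcal U$ we have $p\le e^2p^0$, so $V_h(p)\le e^4V_h(p^0)$. Apply Theorem \ref{thm:norm}(b) and $(\sqrt{\phat}-\sqrt p)^2\le(\phat-p)^2/p$.

\emph{Lower bounds.} For (c), apply Proposition \ref{prop:low}(a),(b) with $W=\Theta$. In the two other cases, $\kappa>0$ is a constant so small that $\|\log p_m^0\|_{C^s}\le L/2$.

For (a), let $x_0$ be the center of $\Theta$, let $W$ be the cube of side $w$ centered at $x_0$, and take
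\[
p_m^0(x)\propto\exp\big(-\kappa|x-x_0|^2/(Mw^2)\big).
\]
A suitable $\kappa$ exists because $Mw^2\ge1$. We have $\rho_W=\min(1,\sqrt d\,w/h)$. With $b=(x-x_0)/w$, this gives $\rho_h(x,x_0)\le\rho_W(1+|b|)$, and hence $|g_t(x)-g_t(x_0)|\le C(1+|b|)$. The integral of $\exp\{-\kappa|b|^2+g_t(x)-g_t(x_0)\}$ over $\Theta$ therefore has order $w^d$. It follows that $p^t$ satisfies \eqref{env} for $K\ge K_0$, and that $p^t\asymp w^{-d}$ on $W$. The latter also gives $V_h(q^0)\ge c\rho_W^2$. Proposition \ref{prop:low}(c) yields the lower bound $cw^{-d}\alpha^2\rho_W^2\ge cw^{-d}\min(r_*^2,1)$.

For (b), take
\[
p_m^0(x)\propto\exp\Big(-\kappa\sum_{i=1}^dx_i(1-x_i)\Big),\qquad W=\big[0,\tfrac1{4M}\big]^d\cup\big[1-\tfrac1{4M},1\big]^d .
\]
Since $\int_0^1e^{-\kappa Mx(1-x)}dx\le C/M$, we have $p^0\ge cM^d$ on $W$. Here $\rho_W=1$, so $\|g_t\|_\infty\le C$ and $p^t\ge cM^d$ on $W$ as well. The two cubes have $q^0$-mass $\frac12$ each and are at least $\frac12$ apart, so $V_h(q^0)\ge\frac18$. Proposition \ref{prop:low}(c) yields $cM^d\min(\eps_*^2,1)$.
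\end{proof}

\subsection{Proof of the threshold for the plain estimator}

\begin{proof}[\bf Proof of Theorem \ref{thm:plain}]
(a) Hypothesis (H2) holds for large $M$, and
\[
\eps w/h=\sqrt M\,h^{s-1}+(nh^3)^{-1/2}+\sqrt M/(nh^2)\le C\sqrt M\,n^{-\frac{s-1}{s+1}}+Cn^{-\frac{s-2}{2(s+1)}}\longrightarrow0 .
\]
Apply Theorem \ref{thm:norm}(c).

(b) Put $\mu=\max\{h^{s-1},1/(nh^2)\}$. Then $\mu\ge n^{-(s-1)/(s+1)}$, so $\mu/w\to\infty$. As $s\ge3$, we have $\gamma<1$, so $n/M\to0$ and $w/h\le\sqrt{n/M}\to0$.

\smallskip
\noindent{\bf Claim.} For large $M$ there is $f\in\cH$ with $-3\kappa\le(\log f)''\le-\kappa$ for a constant $\kappa>0$, and with $f'(x_0)=0$ at some $x_0\in[0,\frac34]$, for which the following holds. The derivative of $b=\EE\uhat^{(n)}-\log f$ has constant sign on $W=[x_0,x_0+w]$, and $|b'|\ge c\mu$ there.

\smallskip
Assume the claim and take $p_m=f$ for all $m$. Then $p\propto f^M$ satisfies \eqref{env}, and $p\ge c/w$ on $W$. For $x$ in the left half of $W$ put $D=\Delta(x+w/2)-\Delta(x)$. By the claim and Lemma \ref{lem:sum},
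\[
|\EE D|\ge cMw\mu=c\mu/w\to\infty,\qquad \frac{\Var D}{(\EE D)^2}\le\frac{C}{nh^3}\cdot\frac{n^2h^4}{M}=\frac{Cnh}M\to0 .
\]
So $\PP(|D|>\log3)\to1$ uniformly in $x$. On this event $\phat/p$ cannot lie in $[\frac12,\frac32]$ at both $x$ and $x+w/2$. Hence $\EE(\phat-p)^2(x)+\EE(\phat-p)^2(x+w/2)\ge cw^{-2}$. Integrating over $x$ gives $\MISE(p,\phat)\ge c/w$.

\smallskip
\noindent{\bf Proof of the claim.} For $\zeta\in[0,1]$ let $f_\zeta(x)\propto e^{-\kappa(x-\zeta)^2}$, with $\kappa$ so small that $\|\log f_\zeta\|_{C^s}\le L/2$. Since $k\ge3$, we have $\log f_\zeta\in S_h$. Let $A\ge1$ be a large constant, fixed in the first case.

\emph{Case 1: $nh^{s+1}\ge A$.} Here $\mu=h^{s-1}$. Choose $\psi\in C_c^\infty((-\frac12,\frac12))$ orthogonal to all polynomials of degree less than $k$, with $\psi(0)=0$ and $\psi'(0)=1$. The $k$-th derivative of a bump function equal to $u^{k+1}/(k+1)!$ near $0$ will do. Let $\zeta$ be the midpoint of a knot interval containing $\frac12$, and put
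\[
f(x)=f_\zeta(x)+\eta h^s\psi((x-\zeta)/h).
\]
This is a density with $\|\log f-\log f_\zeta\|_{C^s}\le C\eta$. For a small constant $\eta$, it belongs to $\cH$ and has the required curvature. Orthogonality gives $\int B_jf=\int B_jf_\zeta$ for all $j$, so $\ubar=\log f_\zeta$.

Since $(\log f)'(\zeta)=\eta h^{s-1}/f_\zeta(\zeta)$, the mode satisfies $x_0-\zeta\asymp h^{s-1}$. On $W$ we therefore have
\[
\ubar'\le-c\mu,\qquad|(\log f)'|\le3\kappa w=o(\mu),\qquad|(\EE\uhat^{(n)}-\ubar)'|\le\frac C{nh^2}\le\frac{C\mu}A,
\]
the last by Proposition \ref{prop:one}(b). For large $A$ the claim follows.

\emph{Case 2: $nh^{s+1}<A$.} Here $\mu\le A/(nh^2)$. We take $f=f_\zeta$ and $x_0=\zeta$, with $\zeta\in[0,3kh]$ to be chosen. Then $\ubar=\log f$. Let $G_\zeta$ and $\Pi_\zeta$ refer to the weight $f_\zeta$. The reproducing kernel of $S_h$ in $L^2(f_\zeta)$ has diagonal
\begin{equation}\label{kernel}
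\cK_\zeta(x)=h^{-1}\sum_{i,j}(G_\zeta^{-1})_{ij}B_i(x)B_j(x)=\sup_{0\ne u\in S_h}\frac{u(x)^2}{\int u^2f_\zeta}.
\end{equation}
The variable $TZ(x)$ is the centered sample mean of the kernel at $(x,\theta_i)$, so $\EE(TZ(x))^2=(\cK_\zeta(x)-1)/n$.

Put $v_\zeta=h\Pi_\zeta\cK_\zeta$. Lemma \ref{lem:spl}(c) gives $\|v_\zeta\|_\infty\le C$. It also gives $\|v_\zeta-v_0\|_\infty\le Ch$, because $\|f_\zeta-f_0\|_\infty\le Ch$ and $G_\zeta^{-1}-G_0^{-1}=G_\zeta^{-1}(G_0-G_\zeta)G_0^{-1}$. By Proposition \ref{prop:one}(b) and Lemma \ref{lem:spl}(a),
\begin{equation}\label{bprime}
b'(x)=-\frac{hv_0'(x)+o(1)}{2nh^2},
\end{equation}
uniformly in $x\in[0,1]$ and $\zeta\in[0,3kh]$.

We now show that $v_0$ varies on $[0,3kh]$. For a nonzero spline $B\ge0$ supported in that interval, consider the weighted average
\[
m(B)=\frac{\int Bv_0f_0}{\int Bf_0}=\frac{h\int B\cK_0f_0}{\int Bf_0}.
\]
Note that $f_0=(1+o(1))f_0(0)$ on $[0,3kh]$.

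First take $B=B_1=(1-x/h)_+^{k-1}$. By \eqref{kernel}, $\cK_0\ge B_1^2/\int B_1^2f_0$. Since $\int B_1^i=h/(i(k-1)+1)$,
\[
f_0(0)\,m(B_1)\ge\frac{k(2k-1)}{3k-2}-o(1)\ge\frac{15}7-o(1).
\]
Next let $B$ be the sum of all B-splines supported in $[0,3kh]$. Then $B\le1$, and $B=1$ on $[0,(2k+1)h]$. The restriction of $S_h$ to $[0,3kh]$ has dimension $4k-1$. By \eqref{kernel}, on this interval $\cK_0$ is at most the kernel diagonal of the restricted space. The integral of that diagonal against $f_0$ equals the dimension. Thus
\[
f_0(0)\,m(B)\le\frac{4k-1}{2k+1}+o(1)\le2+o(1).
\]
So the oscillation of $v_0$ on $[0,3kh]$ is at least $c$, and we can choose $\zeta$ there with $|hv_0'(\zeta)|\ge c$. The spline $v_0$ is continuously differentiable, and Markov's polynomial inequality gives $\Lip(hv_0')\le C/h$. As $w=o(h)$, we get $hv_0'=hv_0'(\zeta)+o(1)$ on $W$. The claim follows from \eqref{bprime}.
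\end{proof}

\begin{remark}\rm
The proof uses events of probability tending to one. By Theorem \ref{thm:unnorm}(a), it applies equally to the conditional MISE of \cite{KMC}, with no fallback rule. The mode in Case 2 lies within a few knots of an endpoint. We make no claim about the threshold of the plain estimator when the mode stays away from the boundary.
\end{remark}

\subsection{Proof of the bound for the interpolated estimator}

\begin{proof}[\bf Proof of Theorem \ref{thm:interp}]
Take $c_1$ so small that each interpolation cube has diameter at most $h/M$. On a cube, $\cI$ reproduces polynomials of degree at most $l$, and $|\cI g(x)|\le C\sum_{x'}|g(x')|$, where $x'$ runs over the $(l+1)^d$ nodes.

The spline $\log\phat^*$ always has sup-norm at most $CM$, so it is $CM/h$-Lipschitz. Its oscillation on a cube is at most $Cc_1$. For small $c_1$ this gives $|\cI\phat/\phat-1|\le\frac12$. Hence $\Lambda:=\int\cI\phat\ge\frac12$, and $\ptil=\cI\phat/\Lambda$ is a positive density.

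Fix $x$ in a cube $Q$. Since $s\ge1$, the function $v\mapsto\log\big(p(x+v/M)/p(x)\big)$ has $C^s$-norm at most $C$ on $M(Q-x)$. So does its exponential. This set has diameter at most $h$, so Taylor's theorem gives $|\cI p(x)-p(x)|\le Ch^sp(x)$.

For a node $x'$ of $Q$ we have $p(x')\le Cp(x)$ and $\eps\rho_h(x',y)\le\eps\rho_h(x,y)+\eps/M$. Also $h^s\le\eps/M\le3$. Let $\Psi_1$ be defined as $\Psi$, with the constant in the exponent doubled. Then $\Psi(x')\le C(\Psi_1(x)+\eps^2/M^2)$. Write $\cI\phat-p=\cI(\phat-p)+(\cI p-p)$ and apply Theorem \ref{thm:norm}(a) at the nodes. For $E=\cI\phat/p-1$ this gives
\[
\EE E(x)^2\le C\big(\Psi_1(x)+\eps^2/M^2\big).
\]
Finally, $\ptil/p-1=(E-\int Ep)/\Lambda$, so
\[
\EE\Big(\frac{\ptil(x)}{p(x)}-1\Big)^2\le C\Big(\Psi_1(x)+\int\Psi_1p+\frac{\eps^2}{M^2}\Big).
\]
If $\eps\le3$, the right side is at most $C\eps^2$, which gives the first MISE bound. On $\cP_w$ we have $\eps/M\le r$, and \eqref{psi} holds for $\Psi_1$ after decreasing $c_0$. Integrating against $p^2\le Kw^{-d}p$ gives the second.
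\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Cubic logsplines}

Let $d=1$, $s=k=4$ and $w=M^{-1/2}$. By Theorem \ref{thm:minimax}(a), the minimax relative MISE has order
\[
\begin{cases}
1,& n\le M^{1/2},\\
M^{1/3}n^{-2/3},& M^{1/2}\le n\le M^{7/2},\\
M^{10/9}n^{-8/9},& n\ge M^{7/2}.
\end{cases}
\]
The critical growth of $n$ is $M^{1/2}$ for the corrected estimator and $M^{5/6}$ for the plain one. The quantity $M^2n^{-8/9}$ obtained in \cite{KMC} tends to zero only when $n/M^{9/4}\to\infty$.

\subsection{Logistic regression}

Consider logistic regression with bounded covariates $z_i\in\R^d$, a uniform prior on $\Theta$, and a bounded number of observations per subset. Then (H1) holds for every $s$, with $L$ independent of $M$. Suppose that the smallest eigenvalue of $\sum_iz_iz_i^\top$ is at least a constant multiple of $M$, and that the posterior mode is interior. The eigenvalues of $-\nabla^2\log p$ then have order $M$, so \eqref{env} holds with $w=M^{-1/2}$. Given any $\gamma>0$, choose $s>\max\{2,1+(d+2)/(2\gamma)\}$. By Remark \ref{rem:thr}, $\lceil M^\gamma\rceil$ draws per machine make the corrected estimator consistent.

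\subsection{Normal subset posteriors}

The proofs of Theorems \ref{thm:unnorm}, \ref{thm:norm} and \ref{thm:interp} never use $\int_\Theta p_m=1$. They apply to densities on $\R^d$ with $\|\log p_m\|_{C^s(\Theta)}\le L$, provided draws outside $\Theta$ contribute zero to the sum in \eqref{lik}. The target is then $p$ conditioned on $\Theta$. For example, let $p_m=\mathcal N(\mu_m,1)$, with bounded means whose average lies in $[\frac14,\frac34]$. Then $p$ is normal with variance $1/M$. The bound of Theorem \ref{thm:norm}(c) with $w=M^{-1/2}$ holds for the MISE on $\R$, with an added truncation error $Ce^{-cM}$.

\section{Appendix}

\subsection{Notation}

The symbols $|\cdot|$ and $|\cdot|_\infty$ denote the Euclidean and maximum norms of a vector, and $\Lip(g)$ is the Lipschitz constant of $g$. With $s_0=\lceil s\rceil-1$,
\[
\|g\|_{C^s}=\max_{|a|\le s_0}\|\partial^ag\|_\infty+\max_{|a|=s_0}\sup_{x\ne y}\frac{|\partial^ag(x)-\partial^ag(y)|}{|x-y|^{s-s_0}},
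\]
where $a$ is a multi-index of order $|a|$. For integer $s$, any finite collection of positive, $s$ times continuously differentiable densities on $\Theta$ satisfies (H1) for some $L$. This is the regularity assumed in \cite{KMC}, where $s$ is called $q$.

\subsection{B-splines}

We use the following classical facts; see \cite{deBoor} and \cite[Chapters 4, 6 and 12]{Sch}.
\begin{itemize}
\item[(B1)] The $(J+k-1)^d$ B-splines are nonnegative and sum to one. Each is supported in a cube of side $kh$, and $B_iB_j=0$ when $|i-j|_\infty\ge k$.
\item[(B2)] $\|\sum_jy_jB_j\|_2^2\asymp h^d|y|^2$.
\item[(B3)] There is a linear projection $\mathcal Q$ of $C(\Theta)$ onto $S_h$ such that, on each knot cell, $|\mathcal Qg|$ is at most $C$ times the supremum of $|g|$ within distance $Ch$ of that cell.
\end{itemize}

\begin{proof}[\bf Proof of Lemma \ref{lem:spl}]
(a) Apply Markov's polynomial inequality on each cell. Elements of $S_h$ are continuous because $k\ge2$, so the Lipschitz bounds on cells give a global one.

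(b) Take $v=\mathcal Qg$. Let $P$ be the Taylor polynomial of $g$ of degree $s_0\le k-1$ at a point of a given cell. Within distance $Ch$ of the cell, $|g-P|\le Ch^s$ and $\Lip(g-P)\le Ch^{s-1}$. Now $g-v=(g-P)-\mathcal Q(g-P)$. Bound the second term by (B3), and its gradient by Markov's inequality.

(c) We use the decay of inverses of band matrices, as in \cite{Demko}. By (B2), the symmetric matrix $G$ has spectrum in an interval $[c,C]$. Hence $G^{-1}=C^{-1}\sum_{i\ge0}(\mathrm{Id}-G/C)^i$. By (B1), each row of the $i$-th power has at most $(2ki+1)^d$ nonzero entries. Each entry has modulus at most $(1-c/C)^i$. The absolute row sums of $G^{-1}$ are therefore bounded by a constant. The bounds for $T$ and $\Pi$ follow from (B1).
\end{proof}

\end{document}
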